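# Locally Well-Separated Clustering Without Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gollapudi, Kumar, and Sivakumar showed that one can decide in time $O(n^2 2^k)$ whether an $n$-point metric space splits into exactly $k$ clusters so that each point is strictly closer to all points of its own cluster than to any other point. We give a short, self-contained proof that uses no spanning tree and no linkage hierarchy. A walk that always moves to the nearest unvisited point traverses every possible cluster in one piece, so the problem reduces to cutting a sequence into intervals. The resulting algorithm handles all $k$ together in $O(n^2)$ time, and needs neither symmetry nor the triangle inequality.

**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering—*Algorithms*; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

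**General Terms:** Algorithms, Theory

**Keywords:** Clustering; Apresjan clusters; Nearest neighbor walk

## 1. INTRODUCTION

A clustering can be specified by conditions that it must satisfy instead of by a cost that it must minimize. Gollapudi, Kumar, and Sivakumar [7] developed this view and gave algorithms for three first-order conditions. We take their main theorem to be the most demanding of these results [7, Theorem 12]: whether a metric has a *locally well-separated* clustering into $k$ clusters can be decided in time $O(n^2 2^k)$. Their proof shows that the clusters are connected in a minimum spanning tree and that the heaviest tree edge must be cut, and then enumerates recursive decompositions of the tree.

The other algorithms we know for such clusters also build a tree. The clusters go back to Apresjan [2] and have reappeared under several names (see [1, 10]). Bryant and Berry [5] showed that they all occur in the single linkage hierarchy, from which they can be extracted in quadratic time. Balcan, Blum, and Vempala [3] gave a short proof of the same containment, and treated asymmetric data by a separate Borůvka-style procedure. Dreveton et al. [6] recently characterized the linkage rules for which the containment holds.

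These results give the simplest earlier route to the theorem that we know. One proves the containment, builds the hierarchy in quadratic time from a minimum spanning tree [8], tests its nodes, and runs a knapsack recursion over the tree to obtain exactly $k$ clusters. This route can also be implemented in $O(n^2)$ time, so for symmetric distances we claim only the proof as new, and not the bound.

Our proof dispenses with the tree. The containment theorem and the construction of the hierarchy are both replaced by one observation: a walk to the nearest unvisited point cannot leave a cluster before finishing it. The recursion over the tree becomes a recurrence over prefixes of the walk. To find the clusters, we simply try every interval of the walk and discard it at the first point that objects. This is fast because a point has at most $n$ balls around it. No outside result is used.

Three ingredients are borrowed. The walk is the nearest neighbor heuristic for the traveling salesman problem [11]. Ordering points so that clusters become contiguous is the idea behind the VAT method [4], which uses Prim's algorithm and is closely tied to single linkage [9]. The prefix recurrence is the one used in [7, Section 4] for the special case of points on a line. Our contribution is to show that the walk and a counting argument make this recurrence work for arbitrary distances.

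Section 3.1 contains the whole proof. For completeness, we then give short $O(n^2)$ algorithms for the other two conditions of [7]; the last of these requires symmetric distances.

## 2. MODELS AND DEFINITIONS

The input is a set $X$ of $n$ points and a table $d : X \times X \to \mathbf{R}$. Reading or comparing entries takes unit time. We assume nothing about $d$ unless we say so; in particular, every metric is allowed. A *$k$-clustering* is a partition of $X$ into exactly $k$ nonempty clusters. The following three conditions are from [7].

**DEFINITION 1 (LOCALLY WELL-SEPARATED).** *A clustering is locally well-separated if $d(x,y) < d(x,z)$ whenever $y$ lies in the cluster of $x$ and $z$ does not.*

**DEFINITION 2 (GLOBALLY WELL-SEPARATED).** *A clustering is globally well-separated if each distance within a cluster is smaller than each distance between points of different clusters.*

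**DEFINITION 3 (NEAREST-NEIGHBOR SUPPORTED).** *A nearest neighbor of $x$ is a point $y \ne x$ minimizing $d(x,y)$. A clustering is nearest-neighbor supported if each point that is not alone in its cluster shares it with a nearest neighbor.*

Definition 1 constrains each cluster separately, and we name the sets that it permits.

**DEFINITION 4 (APRESJAN SET).** *A set $S \subseteq X$ is a ball around $x$ if $x \in S$ and $d(x,y) < d(x,z)$ for all $y \in S$ and $z \notin S$. A nonempty set is Apresjan if it is a ball around each of its points.*

Thus a clustering is locally well-separated exactly when all its clusters are Apresjan.

## 3. ALGORITHMS

We begin with the main theorem. We then apply the same walk to globally well-separated clusters, and end with nearest-neighbor supported clusters.

### 3.1 Locally well-separated clusters

Start at any point, and repeatedly move from the current point $x$ to an unvisited point $y$ minimizing $d(x,y)$, breaking ties arbitrarily. This *walk* takes $O(n^2)$ time. Name the points $1, \dots, n$ in the order visited, and write $[i,j] = \{i, \dots, j\}$.

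**LEMMA 5.** *Every Apresjan set is an interval $[i,j]$.*

PROOF. Suppose the walk is at a point of an Apresjan set $S$, and some point of $S$ is still unvisited. That point is closer than every point outside $S$, so the next step stays in $S$. Hence the walk, once in $S$, remains there until it has visited all of $S$. ∎

**THEOREM 6.** *For any $d : X \times X \to \mathbf{R}$, one can determine in total time $O(n^2)$ all $k$ for which a locally well-separated $k$-clustering exists. For any given such $k$, a clustering can be produced within the same bound.*

PROOF. We use one elementary fact: *two balls $S,T$ around the same point $x$ are nested.* Indeed, points $y \in S \setminus T$ and $z \in T \setminus S$ would give $d(x,y) < d(x,z) < d(x,y)$. In particular, there are at most $n$ balls around $x$.

*Listing the Apresjan sets.* For $i \le x \le j$, the interval $[i,j]$ is a ball around $x$ if and only if

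$$
\max\Big\{\max_{i \le y \le x} d(x,y),\ \max_{x \le y \le j} d(x,y)\Big\}
\;<\;
\min\Big\{\min_{z<i} d(x,z),\ \min_{z>j} d(x,z)\Big\},
\tag{1}
$$

where an empty minimum is $+\infty$. Each of the four inner terms depends on $x$ and on only one of $i,j$, and is a running maximum or minimum along row $x$ of the table. We tabulate them all in $O(n^2)$ time, after which a test of (1) takes constant time.

For each interval $[i,j]$, test (1) for $x = i, \dots, j$, *stopping at the first failure*, and list the interval if no test fails. By Lemma 5, this lists exactly the Apresjan sets. Each interval causes at most one failed test. Each point $x$ passes at most $n$ tests, since these concern different balls around $x$. So there are at most $2n^2$ tests in all.

The list has at most $2n$ members, because a listed interval $[i,j]$ is either the longest one starting at $i$ or the longest one ending at $j$. Otherwise there would be listed intervals $[i,j']$ and $[i',j]$ with $i' < i$ and $j < j'$, and these would be two non-nested balls around $i$.

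*Choosing $k$ of them.* Let $V_t$ be the set of $j \in \{0, \dots, n\}$ such that the first $j$ points can be partitioned into exactly $t$ listed intervals. Removing the last interval of such a partition shows that

$$
V_0 = \{0\}, \qquad V_t = \{\, j : \text{some listed } [i,j] \text{ has } i-1 \in V_{t-1} \,\}.
$$

A locally well-separated $k$-clustering exists if and only if $n \in V_k$, and tracing the recurrence backwards produces one. Stored as a bit array, each $V_t$ is computed in $O(n)$ time by one pass over the list. Hence $V_1, \dots, V_n$ take $O(n^2)$ time together. ∎

Theorem 6 contains Theorems 11 and 12 of [7], whose time bounds are $n^k \operatorname{poly}(n)$ and $O(n^2 2^k)$.

**Remark.** No deterministic algorithm has a smaller order of running time, even for metrics and $k=2$. Split $n \ge 4$ points into two parts of sizes $\lfloor n/2 \rfloor$ and $\lceil n/2 \rceil$, with distance 1 inside the parts and 2 across. This 2-clustering is locally well-separated. Now lower any one cross distance to 1. An Apresjan set with at least two points contains every point at distance 1 from any of its members, so it must now be all of $X$, and no 2-clustering qualifies. An algorithm must therefore read all $\lfloor n^2/4 \rfloor$ cross distances of the original instance.

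### 3.2 Globally well-separated clusters

Under the global condition, the walk leaves only one candidate to check. The bound in [7, Theorem 10] is $O(n^2 \log n)$.

**THEOREM 7.** *For any $d : X \times X \to \mathbf{R}$ and $1 \le k \le n$, one can find a globally well-separated $k$-clustering, or report that none exists, in time $O(n^2)$.*

PROOF. Such a clustering is also locally well-separated, so its clusters are intervals by Lemma 5. Exactly $k-1$ steps of the walk then go between clusters, and these are strictly longer than all the other steps. It therefore suffices to cut the walk at its $k-1$ longest steps, breaking ties arbitrarily, and check the result by comparing its largest intra-cluster distance with its smallest inter-cluster distance. ∎

### 3.3 Nearest-neighbor supported clusters

For the third condition, [7, Theorem 13] gives an $O(n^2k)$ algorithm that repairs an arbitrary partition. Repairs can be avoided by merging in the order of single linkage, restricted to nearest neighbor pairs.

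**THEOREM 8.** *For any symmetric $d$ and $1 \le k \le n$, a nearest-neighbor supported $k$-clustering exists and can be found in time $O(n^2)$.*

PROOF. Assume $n \ge 2$. Fix a nearest neighbor $\nu(x)$ of each point $x$, and let $r(x) = d(x,\nu(x))$. Start from singletons and process the points in nondecreasing order of $r$. To process $x$, merge the clusters of $x$ and $y = \nu(x)$ if they differ. Stop as soon as there are $k$ clusters.

The clustering is nearest-neighbor supported throughout. A merge never separates a point from a neighbor, and only $x$ and $y$ can cease to be singletons. The point $x$ now has $\nu(x)$ in its cluster. By symmetry, $r(y) \le d(y,x) = r(x)$. If equality holds, then $x$ is a nearest neighbor of $y$. If not, $y$ was processed earlier and already has $\nu(y)$ in its cluster.

If more than $k$ clusters remain after all points are processed, then every $x$ shares a cluster with $\nu(x)$, and we merge clusters arbitrarily until $k$ remain. Finding $\nu$, sorting, and performing fewer than $n$ merges take $O(n^2)$ time. ∎

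## 4. CONCLUSIONS

Locally well-separated clustering is a one-dimensional problem for every distance table, once the points are ordered by a nearest neighbor walk. The proof uses only this ordering and the fact that concentric balls are nested. We have not treated the locally well-supported condition, which [7] studies on line metrics. It is defined by counting points in balls, and Lemma 5 does not apply to it. Whether some other ordering helps with that condition in general metrics is a natural question.
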